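# Log-Concave Sampling Costs $d\sqrt{T\ln T}$ in Linear Bandits on Every Convex Body

Claude

*Autonomous unpublished manuscript*

## Abstract

In Bandit Linear Optimization, sampling from the Exponential Weights (EW) posterior for a uniform prior guarantees regret $O(d\sqrt{T\ln T})$ on any $d$-dimensional convex body. We ask whether a better prior, loss estimator or learning rate could improve on this. We show that, on *every* convex body of dimension $d\ge2$ and for all large $T$, an adaptive adversary can force regret $\Omega(d\sqrt{T\ln T})$ on *every* learner that samples from log-concave distributions. The constant is universal. The bound holds even on the simplex and the Euclidean ball, where other methods do better by a factor of at least $\sqrt d$. Its proof lets the adversary sample from the EW posterior, and uses the recent solution of Bourgain's slicing problem. The same argument shows that the $O(d\sqrt{\nu T\ln T})$ bound for SCRiBLe with a $\nu$-self-concordant barrier is tight in all three parameters, for any method that samples from inscribed ellipsoids. Finally, we find that the rate for a Dirichlet$(\alpha)$ prior on the simplex is $\Theta(d\sqrt{\alpha T\ln T})$ for $1/d\le\alpha\le1$, so Jeffreys' prior improves on the uniform prior by at most a constant factor.

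## 1. Introduction

*Exponential Weights* (EW) maintains a probability distribution over actions. Van der Hoeven, Van Erven and Kotłowski (2018) show that many online learning methods, including a large class of Mirror Descent algorithms, play the mean of such a distribution. Under bandit feedback the rest of the distribution becomes useful too, because the learner can explore by sampling from it. Completing an argument of Bubeck and Eldan (2015), they prove that with a uniform prior this gives regret $O(d\sqrt{T\ln T})$ for linear losses on any convex body.

Their treatment raises three questions. First, they suggest replacing the uniform prior by a Gaussian that is conditioned on the action set. More generally one could try any log-concave prior and any convex surrogate losses, which keeps the posterior within reach of random walk samplers. Can such a change reduce the regret, at least on some action sets? Second, they argue that posterior sampling is preferable to the ellipsoid sampling of SCRiBLe (Abernethy et al., 2012) by comparing upper bounds. Could a better barrier, estimator or analysis close the gap? Third, they point out that work on the log loss favors Jeffreys' prior over the uniform prior. Does this preference carry over to bandits?

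We answer all three questions with one lower bound (Section 2). It constrains only the shape of the distributions from which the learner samples, and allows any rule for choosing among them. For log-concave distributions it gives $\Omega(d\sqrt{T\ln T})$ on every convex body, so EW with a uniform prior is optimal in this class on each body separately (Section 3). For distributions on inscribed ellipsoids it gives $\Omega(d^{3/2}\sqrt{T\ln T})$ on every polytope with $O(d)$ facets, and it matches the SCRiBLe bound for every barrier parameter $1\le\nu\le d$ (Section 4). For Dirichlet priors it identifies how the regret depends on the concentration parameter (Section 5).

**Related Work** Lower bounds of order $d\sqrt T$ for unrestricted learners are known on particular action sets (Dani et al., 2007; Shamir, 2015). They cannot extend to all convex bodies: regret $O(\sqrt{dT})$ is achievable on the simplex (Audibert and Bubeck, 2009), and Bubeck et al. (2012) achieve $O(\sqrt{dT\ln T})$ on the ball and $O(d\sqrt T)$ on the cube. Our results separate log-concave sampling, on which the efficient methods of Hazan and Karnin (2016) and Ito et al. (2020) are also built, from all three rates.

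The closest earlier result is by Audibert et al. (2014), who show that EW with a uniform prior is suboptimal on a specially constructed finite action set. Abernethy and Rakhlin (2009) observe that Dikin ellipsoids explore poorly near the boundary. Lévy et al. (2025) attribute the extra $\sqrt d$ in the SCRiBLe bound to the variance of its estimator, and remove it on the cube by sampling extreme points; see Wei (2026) for general action sets. We know of no earlier regret lower bound that is specific to log-concave or ellipsoidal sampling and holds for arbitrary update rules.

Our proof borrows several ideas. Rusmevichientong and Tsitsiklis (2010) bound regret from below through the posterior uncertainty about a hidden vector. Li et al. (2019) gain a factor $\sqrt{\ln T}$ from logarithmically many stages, in a setting with changing action sets. The slicing problem was linked to exponential tilting by Klartag (2006), studied in entropic form by Bobkov and Madiman (2011), and solved by Klartag and Lehec (2024), using a bound of Guan.

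## 2. Narrow Sampling Distributions

Let $\mathcal W\subset\mathbb R^d$ be a convex body (compact, convex, with nonempty interior), where $d\ge2$. In rounds $t=1,\dots,T$ the learner samples $w_t$ from a distribution $Q_t$ on $\mathcal W$ and observes only $y_t=\langle w_t,g_t\rangle$. The distribution $Q_t$ is a measurable function of the history $(w_j,y_j)_{j<t}$. The adversary chooses $g_t$ as a function of $w_1,\dots,w_{t-1}$, subject to $|\langle w,g_t\rangle|\le1$ on $\mathcal W$. We write
$$
\mathcal R_T(u)=\sum_{t=1}^T\langle w_t-u,g_t\rangle,\qquad \overline{\mathcal R}_T=\sup_{\text{adversaries}}\ \max_{u\in\mathcal W}\ \mathbb E[\mathcal R_T(u)].
$$
This is the protocol of Van der Hoeven et al. (2018). Throughout, $c$ and $C$ denote positive universal constants that may change between occurrences.

*Bandit EW* with prior $P_1$ on $\mathcal W$ and learning rate $\eta<1/d$ uses
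$$
\mathrm dP_t(w)\propto e^{-\eta\sum_{j<t}\langle w,\tilde g_j\rangle}\mathrm dP_1(w),\qquad Q_t=(1-\eta d)P_t+\eta d\,R,\qquad \tilde g_t=y_t\big(\mathbb E_{Q_t}[ww^\top]\big)^{-1}w_t.
$$
Here $R$ is an exploration distribution with $v^\top(\mathbb E_R[ww^\top])^{-1}v\le d$ for all $v\in\mathcal W$, which always exists (Kiefer and Wolfowitz, 1960). The analysis of Van der Hoeven et al. (2018, Appendix F) uses uniformity of the prior only to bound a Kullback-Leibler divergence. For a general prior it gives
$$
\mathbb E[\mathcal R_T(u)]\le\frac{\mathrm{KL}(Q\|P_1)}{\eta}+3\eta dT\qquad\text{for any distribution $Q$ with mean $u$.}\tag{1}
$$

To allow for forced exploration and inexact sampling, we say that a learner *samples from a class* $\mathcal P$ of distributions on $\mathcal W$ if there are $P_t\in\mathcal P$, measurable in the history, such that on every history
$$
\sum_{t=1}^T\gamma_t\le T^{3/4},\qquad\text{where }\gamma_t=\sup_E|Q_t(E)-P_t(E)|.\tag{2}
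$$

Let $\mathbb B(z,r)$ denote a closed Euclidean ball. The game is invariant under invertible linear maps, so we may put $\mathcal W$ in *standard position with radius* $r>0$:
$$
e_1\in\mathcal W\qquad\text{and}\qquad\mathbb B(z,r)\subseteq\mathcal W\subseteq\mathbb B(0,1)\quad\text{for some }z.
$$
If $0\in\mathcal W$, then John's theorem allows $r=1/(2d)$. We call $s(w)=1-\langle w,e_1\rangle\in[0,2]$ the *slack* of $w$.

For $x$ in the interior of $\mathcal W$, let $\Pi_x$ be the unique distribution on $\mathcal W$ with mean $x$ and density proportional to $e^{\langle\theta,w\rangle}$ for some $\theta$. These are the EW posteriors for the uniform prior. Among all distributions on $\mathcal W$ with mean $x$, $\Pi_x$ has the largest differential entropy $h$. We write $H(x)=h(\Pi_x)$. The function $H$ is concave, and $-H$ is the entropic barrier of Bubeck and Eldan (2015).

A positive semidefinite matrix $A$ *fits at* $x$ if the ellipsoid $\mathcal E(x,A)=x+A^{1/2}\mathbb B(0,1)$ lies in $\mathcal W$. For a distribution $P$ with interior mean $x$ and covariance $\Sigma$, we define the *spread*
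$$
\operatorname{spr}(P)=\sup_{A\text{ fits at }x}\ \frac{\det(\Sigma+A/d)^{1/(2d)}}{e^{H(x)/d}}.
$$
It compares the size of $P$ with that of the EW posterior with the same mean, and it is invariant under affine changes of coordinates. The term $A/d$ prevents a single unexplored direction from making the determinant vanish.

**Example 1 (The Cube)** Let $\mathcal W=[-1,1]^d$. Then $H(0)=d\ln2$, and $A$ fits at $0$ if and only if all $A_{ii}\le1$. By Hadamard's inequality, a distribution with mean $0$ and covariance $\sigma^2I$ has spread $\frac12\sqrt{\sigma^2+1/d}$. This is of order $1$ for the uniform distribution on the cube, and of order $d^{-1/2}$ for the uniform distribution on $\pm e_1,\dots,\pm e_d$.

We will only need to control distributions whose mean has small slack. For $\mathcal W$ in standard position, we call $P$ *$(\lambda,\kappa)$-narrow* if the following holds whenever its mean $x$ is an interior point with $s(x)\le1/\kappa$:
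$$
\operatorname{spr}(P)\le\lambda\qquad\text{and}\qquad P\big(s(w)>\tfrac12\big)\le\kappa\,s(x)^3.\tag{3}
$$
All our lower bounds follow from the next lemma, which is proved in Appendix A.

**Lemma 1 (Regret of Narrow Sampling)** *Let $\mathcal W$ be in standard position with radius $r$, let $\kappa\ge\max\{d,1/r,\lambda,1/\lambda\}$, and let $T\ge\kappa^C$. Then every learner that samples from the $(\lambda,\kappa)$-narrow distributions has*
$$
\overline{\mathcal R}_T\ \ge\ c\,\lambda^{-d/(d-1)}\,d\sqrt{T\ln T}.
$$

In the proof, the comparator is the endpoint of a martingale with $K\asymp\ln T$ steps. Each step moves halfway to a sample from the EW posterior at the current point. The adversary spends $T/K$ rounds on each step, during which it leaks at most $d$ nats about it. Because the EW posterior has maximum entropy, the remaining uncertainty stays large compared with the learner's sampling distribution. This costs the learner roughly $(d/\lambda)\sqrt{T/K}$ per step.

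To apply the lemma to a class of distributions, it remains to verify the two conditions in (3).

## 3. Log-Concave Sampling

A distribution is *log-concave* if it has a log-concave density on some affine subspace. EW with a log-concave prior on $\mathcal W$ and convex surrogate losses always has a log-concave posterior. This holds for lazy and greedy updates, for any learning rates and for any loss estimates, biased or not. It includes Gaussians conditioned on $\mathcal W$, with linear or convex quadratic surrogates.

Log-concavity is preserved by affine maps and by sums of independent vectors. We need two further facts. The first is that a nonnegative log-concave random variable $Y$ satisfies
$$
\mathbb E[Y^p]\le p!\,(\mathbb E[Y])^p\qquad\text{for }p=1,2,\dots\tag{4}
$$
(Karlin et al., 1961). The second is the slicing theorem (Klartag and Lehec, 2024, Theorem 1.2 and Equation 6): there is a universal constant $L\ge1$ such that every log-concave distribution $P$ with a density on $\mathbb R^d$ satisfies
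$$
\det(\operatorname{Cov}P)^{1/(2d)}\le L\,e^{h(P)/d}.\tag{5}
$$

**Theorem 2 (Log-Concave Sampling)** *Let $\mathcal W$ be any convex body, in standard position with radius $r$, and let $T\ge(d/r)^C$. Then every learner that samples from the log-concave distributions on $\mathcal W$ has*
$$
\overline{\mathcal R}_T\ge c\,d\sqrt{T\ln T}.
$$
*Bandit EW with a uniform prior and $\eta=\sqrt{\ln T/(3T)}$ is such a learner, and has $\overline{\mathcal R}_T\le2d\sqrt{3T\ln T}+2$.*

**Proof** Let $P$ be log-concave with interior mean $x$ and covariance $\Sigma$. Let $A$ fit at $x$, and assume that $\Sigma+A/d$ is nonsingular, since otherwise $A$ does not contribute to the spread. Take $X\sim P$ and an independent $U$ that is uniform on $\mathbb B(0,1)$, and set $Y=\frac12(X+x+A^{1/2}U)$. Then $Y$ is log-concave, takes values in $\mathcal W$ and has mean $x$. Its covariance is
$$
\frac14\Big(\Sigma+\frac A{d+2}\Big)\succeq\frac18\Big(\Sigma+\frac Ad\Big),
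$$
so $Y$ has a density. Since $h(Y)\le H(x)$, (5) gives $\operatorname{spr}(P)\le\sqrt8L$. Markov's inequality and (4) give $P(s(w)>\frac12)\le48\,s(x)^3$. The lower bound now follows from Lemma 1 with $\lambda=\sqrt8L$ and $\kappa=\max\{48,d,1/r,\lambda\}$.

The upper bound is that of Van der Hoeven et al. (2018). It follows from (1) with $Q$ uniform on $(1-\frac1T)u+\frac1T\mathcal W$, for which $\mathrm{KL}(Q\|P_1)=d\ln T$; replacing the mean of $Q$ by $u$ costs at most $2$. Finally, (2) holds because $\gamma_t\le\eta d\le T^{-1/4}$. ∎

For log-concave samplers all convex bodies are therefore equally hard, up to a universal constant, once $T$ is large. Compared with the algorithms cited in the introduction, they lose a factor of order $\sqrt{\ln T}$ on the cube, $\sqrt d$ on the ball and $\sqrt{d\ln T}$ on the simplex.

## 4. Sampling from Ellipsoids

We call a distribution with mean $x$ *ellipsoidal* if it is supported on some ellipsoid $\mathcal E(x,B)\subseteq\mathcal W$. SCRiBLe samples uniformly from the $2d$ endpoints of the axes of a Dikin ellipsoid, so its distributions are ellipsoidal. With a $\nu$-self-concordant barrier it has regret $O(d\sqrt{\nu T\ln T})$ for large $T$ (Abernethy et al., 2012). That analysis only needs conditionally unbiased estimates, so it applies to $\overline{\mathcal R}_T$. The following converse is proved in Appendix B.

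**Theorem 3 (Ellipsoidal Sampling)** *Suppose that $\mathcal W$ can be put in standard position with radius $r$, and let $T\ge(d/r)^C$. Consider any learner that samples from the ellipsoidal distributions.*

*(a) If $\mathcal W$ is a Cartesian product of convex bodies of dimension at most $\ell\le d$, then*
$$
\overline{\mathcal R}_T\ge c\,d\sqrt{(d/\ell)\,T\ln T}.
$$

*(b) If $\mathcal W$ is a polytope with $N$ facets, then*
$$
\overline{\mathcal R}_T\ge c\,d^{3/2}\sqrt{\frac{T\ln T}{\ln(1+N/d)}}.
$$

For any integer $1\le\nu\le d$, take $\mathcal W$ to be a product of $\nu$ unit balls of dimension at most $\lceil d/\nu\rceil$. It has the $\nu$-self-concordant barrier $-\sum_j\ln(1-\|w^{(j)}\|^2)$, and part (a) gives $\overline{\mathcal R}_T\ge c\,d\sqrt{\nu T\ln T}$. The SCRiBLe bound is thus tight in $d$, $\nu$ and $T$ simultaneously.

On the cube, the simplex and every other polytope with $O(d)$ facets, part (b) shows that posterior sampling beats every ellipsoidal method by a factor of order $\sqrt d$. This confirms the conclusion that Van der Hoeven et al. (2018) draw from the upper bounds.

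## 5. Jeffreys' Prior and Other Dirichlet Priors

Let $\mathcal W$ be the simplex with vertices $0,e_1,\dots,e_d$, and let $b_0,\dots,b_d$ be the corresponding barycentric coordinates. For a Dirichlet$(\alpha)$ prior and linear loss estimates, the EW posteriors belong to the class $\mathcal D_\alpha$ of densities proportional to
$$
\prod_{i=0}^db_i^{\alpha-1}e^{-\theta_ib_i},\qquad\theta\in\mathbb R^{d+1}.
$$
The uniform prior has $\alpha=1$, and Jeffreys' prior for the multinomial model has $\alpha=\frac12$. For $\alpha<1$ these densities are not log-concave, but we show in Appendix C that they are still narrow, with $\lambda=C/\sqrt\alpha$.

**Theorem 4 (Dirichlet Priors)** *Let $1/d\le\alpha\le1$ and $T\ge d^C$. Then every learner that samples from $\mathcal D_\alpha$ has*
$$
\overline{\mathcal R}_T\ge c\,d\sqrt{\alpha T\ln T}.
$$
*Bandit EW with a Dirichlet$(\alpha)$ prior and $\eta=\sqrt{2\alpha\ln T/(3T)}$ is such a learner, and has $\overline{\mathcal R}_T\le2d\sqrt{6\alpha T\ln T}+2$.*

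Jeffreys' prior and the uniform prior therefore give the same rate. Both lose a factor of order $\sqrt d$ against $\alpha=1/d$, which puts much more mass near the low-dimensional faces.

## 6. Discussion

We end with three remarks on the scope of these results. First, Theorems 3 and 4 together show that the dependence on $\lambda$ in Lemma 1 is optimal, up to constants, throughout the range from $d^{-1/2}$ to $d^{1/2}$. We have not optimized the constants themselves, and the exponent $C$ in the condition on $T$ is large. The behavior for short horizons remains open.

Second, Theorems 2 and 3 need an adaptive adversary. A learner can draw $w_1$ uniformly from a ball, use its binary digits as a random seed, and then imitate any algorithm using only point masses. All its distributions are both log-concave and ellipsoidal, and against an oblivious adversary it loses only the first round. Whether an oblivious adversary suffices against specific algorithms such as SCRiBLe is a separate question, which we have not settled.

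Third, Lemma 1 indicates what a better method must do. To improve on $d\sqrt{T\ln T}$ by a large factor on any body, it must use distributions that either have large spread or put substantial mass far from a mean that is near the boundary. Sampling vertices of the simplex does both. The algorithm of Bubeck et al. (2012) for the ball violates the second condition in (3).

## References

J. Abernethy, E. Hazan, and A. Rakhlin. Interior-point methods for full-information and bandit online learning. *IEEE Transactions on Information Theory*, 2012.

J. Abernethy and A. Rakhlin. Beating the adaptive bandit with high probability. *COLT*, 2009.

J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.

J.-Y. Audibert, S. Bubeck, and G. Lugosi. Regret in online combinatorial optimization. *Mathematics of Operations Research*, 2014.

S. Bobkov and M. Madiman. The entropy per coordinate of a random vector is highly constrained under convexity conditions. *IEEE Transactions on Information Theory*, 2011.

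S. Bubeck, N. Cesa-Bianchi, and S. Kakade. Towards minimax policies for online linear optimization with bandit feedback. *COLT*, 2012.

S. Bubeck and R. Eldan. The entropic barrier: a simple and optimal universal self-concordant barrier. *COLT*, 2015.

V. Dani, T. Hayes, and S. Kakade. The price of bandit information for online optimization. *NIPS*, 2007.

E. Hazan and Z. Karnin. Volumetric spanners: an efficient exploration basis for learning. *Journal of Machine Learning Research*, 2016.

D. van der Hoeven, T. van Erven, and W. Kotłowski. The many faces of exponential weights in online learning. *COLT*, 2018. arXiv:1802.07543.

S. Ito, S. Hirahara, T. Soma, and Y. Yoshida. Tight first- and second-order regret bounds for adversarial linear bandits. *NeurIPS*, 2020.

S. Karlin, F. Proschan, and R. Barlow. Moment inequalities of Pólya frequency functions. *Pacific Journal of Mathematics*, 1961.

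J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 1960.

B. Klartag. On convex perturbations with a bounded isotropic constant. *Geometric and Functional Analysis*, 2006.

B. Klartag and J. Lehec. Affirmative resolution of Bourgain's slicing problem using Guan's bound. arXiv:2412.15044, 2024.

L. Lévy, J.-L. Valeau, A. Akhavan, and P. Rebeschini. Self-concordant perturbations for linear bandits. arXiv:2510.24187, 2025.

Y. Li, Y. Wang, and Y. Zhou. Nearly minimax-optimal regret for linearly parameterized bandits. *COLT*, 2019.

P. Rusmevichientong and J. Tsitsiklis. Linearly parameterized bandits. *Mathematics of Operations Research*, 2010.

O. Shamir. On the complexity of bandit linear optimization. *COLT*, 2015.

Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *Journal of the American Statistical Association*, 1967.

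C.-Y. Wei. Follow the perturbed leader for linear bandits: $\sqrt T$ regret over general action sets. arXiv:2610.17818, 2026.

## Appendix A. Proof of Lemma 1 from Section 2

### A.1 Two Preliminary Lemmas

**Lemma 5** *Let $x$ be an interior point of $\mathcal W$.*

*(a) If $A$ and $B$ fit at $x$, then so does every positive semidefinite $D\preceq(A+B)/2$.*

*(b) Let $x'=(x+v)/2$ with $v\in\mathcal W$. Then $H(x')\ge H(x)-d\ln2$, and $A/4$ fits at $x'$ whenever $A$ fits at $x$.*

*(c) $\operatorname{Cov}\Pi_x$ fits at $x$.*

**Proof** By comparing support functions, $A$ fits at $x$ if and only if $\theta^\top A\theta\le(\max_{v\in\mathcal W}\langle\theta,v-x\rangle)^2$ for all $\theta$. This gives (a). Part (b) follows by applying the map $w\mapsto(w+v)/2$ to $\Pi_x$ and to $\mathcal E(x,A)$. For (c), let $w\sim\Pi_x$ and $Y=\max_{v\in\mathcal W}\langle\theta,v-w\rangle$. This is a nonnegative affine function of $w$, so (4) gives $\operatorname{Var}Y\le(\mathbb EY)^2$, which is the required inequality. ∎

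Truncating Gaussian noise would cost us the logarithmic factor, so we use a bounded noise density:
$$
p(y)=\cos^2(\pi y/2)\quad\text{for }|y|\le1,\qquad p(y)=0\quad\text{otherwise.}
$$
We write $\mathcal I$ for mutual information.

**Lemma 6** *Let $T\ge2$, let $\xi$ have density $p$, and let $X$ be independent of $\xi$ with $|X|\le1/\ln(1+T)$. Then $\mathcal I(X;X+\xi)\le\pi^2\,\mathbb E[X^2]+4/T$.*

**Proof** Let $q=p+1/T$ and $\psi(a)=-\int p(y-a)\ln q(y)\,\mathrm dy$. The variable $X+\xi$ lies in $[-2,2]$, on which $q/(1+4/T)$ is a probability density. Entropy is at most cross-entropy, so
$$
h(X+\xi)\le\mathbb E[\psi(X)]+4/T.
$$
We have $\psi(0)\le h(\xi)$, and $\psi'(0)=0$ by symmetry. The derivative $p'$ is Lipschitz on $\mathbb R$ with constant $\pi^2/2$. Hence
$$
\psi''(a)=\int p'(y-a)\frac{p'(y)}{q(y)}\,\mathrm dy\le\int_{-1}^1\frac{(p')^2}{p}+\frac{\pi^2|a|}2\int_{-1}^1\frac{|p'|}q=\pi^2+\pi^2|a|\ln(1+T).
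$$
This is at most $2\pi^2$ for $|a|\le1/\ln(1+T)$, so $\psi(X)\le h(\xi)+\pi^2X^2$. The result follows because $\mathcal I(X;X+\xi)=h(X+\xi)-h(\xi)$. ∎

### A.2 The Adversary

Fix the learner, and let $x_t$ and $\Sigma_t$ be the mean and covariance of the narrow distribution $P_t$ from (2). Define
$$
K=\Big\lfloor\frac{\log_2T}{36}\Big\rfloor,\qquad n=\Big\lfloor\frac TK\Big\rfloor,\qquad\beta=2^{-K},\qquad\rho=r\beta^4,
$$
$$
\tau_*=(d-1)e^{-80}\lambda^{-2d/(d-1)},\qquad\Delta=\frac1{36}\sqrt{\frac{d\tau_*}n},\qquad G=\frac{64\,d\Delta}{\tau_*\rho^2}.
$$
Then $T^{-1/36}\le\beta\le2T^{-1/36}$, $n\ge T/(2K)\ge\beta^{-34}$ and $\ln(1+T)\le36/\beta$. Since $e^{-80}\kappa^{-4}\le\tau_*\le\kappa^5$, we also have $\Delta\le\kappa^3\beta^{17}$ and $G\le2e^{40}\kappa^6\beta^9$.

Because $\kappa\ge2$, the assumption $T\ge\kappa^C$ makes $\beta$ smaller than any prescribed power of $1/\kappa$ when $C$ is large enough. We may therefore assume that $K\ge4$, that $Kn\ge3T/5$, and that
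$$
17\beta^3\le\frac1\kappa,\qquad\Delta+16\beta^9\le\frac\rho2,\qquad4dG\ln(1+T)\le1,\qquad\big(8+d^2(17^3\kappa+8)\big)\beta^9\le\frac{\rho^2}{32d}.\tag{6}
$$

Before the game, the adversary draws the Markov chain
$$
u_0=(1-\beta^3)e_1+\beta^3z,\qquad u_k=\tfrac12(u_{k-1}+Z_k),\quad Z_k\sim\Pi_{u_{k-1}},\qquad k=1,\dots,K.
$$
This is a martingale with $s(u_0)\le2\beta^3$, and $u_K$ will be the comparator. By convexity $\mathbb B(u_k,2^{-k}r\beta^3)\subseteq\mathcal W$. In particular, $\mathbb B(u_{k-1},2\rho)\subseteq\mathcal W$ for all $k\le K$. The adversary also draws independent variables $\xi_{t,i}$ with density $p$, and forms the noise vectors
$$
\zeta_t=\frac14\xi_{t,0}\,e_1+\frac1{4\sqrt d}\sum_{i=1}^d\xi_{t,i}\,e_i,\qquad\|\zeta_t\|\le\frac12.
$$

Divide the first $Kn$ rounds into $K$ phases of length $n$, and set $g_t=0$ afterwards. For a round $t$ in phase $k$, let $\mathcal F_t$ be generated by $u_0,\dots,u_{k-1}$ and $(w_j,y_j)_{j<t}$. Define the $\mathcal F_t$-measurable quantities
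$$
m_t=\mathbb E[u_k\mid\mathcal F_t],\qquad V_t=\operatorname{Cov}(u_k\mid\mathcal F_t),\qquad\Lambda_k=\operatorname{Cov}\Pi_{u_{k-1}},\qquad A_k=\frac{\Lambda_k+\rho^2I}{32},
$$
$$
S_t=\Sigma_t+A_k/d,\qquad M_t=S_t+x_tx_t^\top,\qquad\tau_t=\operatorname{Tr}(M_t^{-1}V_t).
$$
The conditional moments are determined by the rules for earlier rounds, so the following definition is recursive.

- If $\gamma_t\le8\beta^9$ and $\|x_t-m_t\|>\rho/2$, then $t$ is a *drift round* and $g_t=(x_t-m_t)/\|x_t-m_t\|$.
- If $\gamma_t\le8\beta^9$, $\|x_t-m_t\|\le\rho/2$, $s(m_t)\le16\beta^3$ and $\tau_t\ge\tau_*$, then $t$ is a *signal round* and
$$
g_t=a_t+\zeta_t,\qquad a_t=-\frac\Delta{\tau_t}M_t^{-1}(u_k-m_t).
$$
- Otherwise $g_t=0$.

Since $M_t\succeq\frac{\rho^2}{32d}I$ and $\|u_k-m_t\|\le2$, we have $\|a_t\|\le G\le\frac12$. Thus $\|g_t\|\le1$ in all rounds, and the losses are admissible.

We record two consequences of the construction. The point $m_t$ is the midpoint of $u_{k-1}$ and $\mathbb E[Z_k\mid\mathcal F_t]\in\mathcal W$, so by Lemma 5 both $\Lambda_k/4$ and $\rho^2I$ fit at $m_t$. If $\|x_t-m_t\|\le\rho/2$, it follows that $x_t$ is interior and that $2x_t-m_t$ and $2m_t-x_t$ lie in $\mathcal W$. A second application of Lemma 5 then gives
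$$
A_k\text{ fits at }x_t\qquad\text{and}\qquad H(m_t)\ge H(x_t)-d\ln2.\tag{7}
$$
If in addition $s(m_t)\le16\beta^3$, then $s(x_t)\le17\beta^3\le1/\kappa$, and (3) yields
$$
\det S_t\le\lambda^{2d}e^{2H(x_t)}\qquad\text{and}\qquad P_t\big(s(w)>\tfrac12\big)\le17^3\kappa\beta^9.\tag{8}
$$

### A.3 Regret per Round

Let $t$ be in phase $k$. The play up to and including round $t$ depends on the chain only through $u_0,\dots,u_k$. The martingale property therefore gives $\mathbb E\langle w_t-u_K,g_t\rangle=\mathbb E\langle w_t-u_k,g_t\rangle$. Moreover, $w_t$, $u_k$ and $\zeta_t$ are independent given $\mathcal F_t$.

In a drift round, (6) gives
$$
\mathbb E[\langle w_t-u_k,g_t\rangle\mid\mathcal F_t]\ge\|x_t-m_t\|-2\gamma_t\ge\Delta.
$$
In a signal round, $a_t$ and $\zeta_t$ have conditional mean zero, so
$$
\mathbb E[\langle w_t-u_k,g_t\rangle\mid\mathcal F_t]=-\mathbb E[\langle u_k-m_t,a_t\rangle\mid\mathcal F_t]=\frac\Delta{\tau_t}\operatorname{Tr}(M_t^{-1}V_t)=\Delta.
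$$
The other rounds contribute nothing, and hence
$$
\mathbb E[\mathcal R_T(u_K)]\ge\Delta\cdot\mathbb E[\text{number of drift and signal rounds}].\tag{9}
$$

### A.4 Information per Phase

Given $\mathcal F_t$, the action $w_t$ carries no information about $u_k$. Outside signal rounds, $y_t$ is determined by $\mathcal F_t$ and $w_t$, so it carries none either.

Consider a signal round, and condition on $\mathcal F_t$ and $w_t=w$. We may assume $w\ne0$, since otherwise $y_t=0$. Then $y_t$ equals $\langle w,a_t\rangle$ plus a linear combination of the independent symmetric variables $\xi_{t,i}$. Let $\sigma$ be the largest absolute coefficient in this combination. We always have $\sigma\ge\|w\|/(4d)$, and we have $\sigma\ge1/8$ if $s(w)\le\frac12$. Hence $X=\langle w,a_t\rangle/\sigma$ satisfies
$$
|X|\le4dG\le\frac1{\ln(1+T)},\qquad X^2\le64\langle w,a_t\rangle^2+16d^2\|a_t\|^2\,\mathbf 1\{s(w)>\tfrac12\}.
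$$
The observation $y_t$ is obtained from $X+\xi$, for a variable $\xi$ with density $p$, by rescaling and adding independent noise. By data processing and Lemma 6, it carries at most $\pi^2\mathbb E[X^2]+4/T$ nats about $u_k$.

We now average over $w\sim Q_t$. By (2) and (8),
$$
\mathbb E_{Q_t}[ww^\top]\preceq\Sigma_t+x_tx_t^\top+8\beta^9I,\qquad Q_t\big(s(w)>\tfrac12\big)\le(17^3\kappa+8)\beta^9.
$$
The last inequality in (6) shows that both error terms are absorbed by $A_k/d$. Therefore
$$
\mathbb E[X^2\mid\mathcal F_t]\le64\,\mathbb E[a_t^\top M_ta_t\mid\mathcal F_t]=\frac{64\Delta^2}{\tau_t}\le\frac{64\,d}{36^2\,n}.
$$
Let $t_0$ be the first round of phase $k$. For every $t$ in this phase, the chain rule gives
$$
\mathcal I\big(u_k;(w_j,y_j)_{t_0\le j<t}\mid\mathcal F_{t_0}\big)\le\frac{64\pi^2}{36^2}d+\frac{4n}T\le\frac d2+1\le d.\tag{10}
$$

### A.5 Counting Drift and Signal Rounds

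Fix $t$ in phase $k$, and let the random variable $h_t$ be the differential entropy of the conditional distribution of $u_k$ given $\mathcal F_t$. This distribution lives on $\mathcal W$ and has mean $m_t$, so $H(m_t)-h_t\ge0$.

Both $H(m_t)$ and $H(u_{k-1})$ lie between $\ln\operatorname{vol}\mathbb B(0,\rho)$ and $\ln\operatorname{vol}\mathcal W$, so they are integrable. At the start of the phase $h_{t_0}=H(u_{k-1})-d\ln2$. The left-hand side of (10) equals $\mathbb E[h_{t_0}]-\mathbb E[h_t]$, and hence $\mathbb E[h_t]\ge\mathbb E[H(u_{k-1})]-2d$. Since $H$ is concave and $\mathbb E[m_t\mid\mathcal F_{t_0}]=u_{k-1}$, we also have $\mathbb E[H(m_t)]\le\mathbb E[H(u_{k-1})]$. This proves the first of the three bounds
$$
\mathbb E[H(m_t)-h_t]\le2d,\qquad\mathbb E[\operatorname{Tr}(A_k^{-1}V_t)]\le8d,\qquad\mathbb E[s(m_t)]\le2\beta^3.
$$
The second follows from $\mathbb E[V_t\mid\mathcal F_{t_0}]\preceq\Lambda_k/4\preceq8A_k$, and the third from $\mathbb E[m_t]=u_0$. All three variables are nonnegative. By Markov's inequality, with probability at least $5/8$,
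$$
H(m_t)-h_t\le16d,\qquad\operatorname{Tr}(A_k^{-1}V_t)\le64d,\qquad s(m_t)\le16\beta^3.\tag{11}
$$

We claim that $t$ is a drift or signal round whenever (11) holds and $\gamma_t\le8\beta^9$. It suffices to show that $\tau_t\ge\tau_*$ if $\|x_t-m_t\|\le\rho/2$. In that case (7) and (11) give $h_t\ge H(x_t)-17d$. Gaussians maximize entropy for a given covariance, so
$$
\det V_t\ge(2\pi e)^{-d}e^{2h_t}\ge e^{-37d}e^{2H(x_t)}.
$$
Let $\mu_1\ge\dots\ge\mu_d$ be the eigenvalues of $V_t^{1/2}S_t^{-1}V_t^{1/2}$. By (8) and (11),
$$
\mu_1\cdots\mu_d\ge e^{-37d}\lambda^{-2d},\qquad\mu_1\le d\operatorname{Tr}(A_k^{-1}V_t)\le64d^2\le e^{3d}.
$$
The Sherman-Morrison formula gives $V_t^{1/2}M_t^{-1}V_t^{1/2}=V_t^{1/2}S_t^{-1}V_t^{1/2}-vv^\top$ for some vector $v$. This matrix is positive semidefinite, so $\|v\|^2\le\mu_1$. Taking traces and applying the AM-GM inequality proves the claim:
$$
\tau_t\ge\mu_2+\dots+\mu_d\ge(d-1)\big(e^{-40d}\lambda^{-2d}\big)^{1/(d-1)}\ge\tau_*.
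$$

Since $8\beta^9\ge8T^{-1/4}$, condition (2) allows at most $T/8$ rounds with $\gamma_t>8\beta^9$. The expected number of drift and signal rounds is therefore at least $\frac58Kn-\frac T8\ge\frac T4$. Substituting in (9) and using $n\le T/K$, we obtain
$$
\mathbb E[\mathcal R_T(u_K)]\ge\frac{\Delta T}4\ge\frac1{144}\sqrt{d\tau_*KT}\ge c\,\lambda^{-d/(d-1)}\,d\sqrt{T\ln T}.
$$
The chain and the noise were drawn before the game, independently of the learner's randomization. We can therefore fix a realization of them for which the conditional expected regret is at least this large. Then $u_K$ is a fixed comparator and $g_t$ is a deterministic function of $w_1,\dots,w_{t-1}$, which completes the proof. ∎

## Appendix B. Proof of Theorem 3

Let $P$ be supported on $\mathcal E(x,B)\subseteq\mathcal W$, with interior mean $x$ and covariance $\Sigma$. For $w$ in the support, $2x-w$ also lies in $\mathcal W$. In standard position this implies $s(w)\le2s(x)$, so $P(s(w)>\frac12)\le64\,s(x)^3$. It remains to bound the spread, which we may do in any coordinates.

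Let $A$ fit at $x$, and let $D=(A+B)/2$, which also fits at $x$. Since $\Sigma\preceq B$, the matrix $\Sigma+A/d$ is singular whenever $D$ is, so assume that $D$ is invertible. The support of $P$ lies in $\mathcal E(x,2D)$, and $A\preceq2D$. Hence $\operatorname{Tr}(D^{-1}(\Sigma+A/d))\le4$, and the AM-GM inequality gives
$$
\det(\Sigma+A/d)^{1/(2d)}\le\frac2{\sqrt d}\det(D)^{1/(2d)}.\tag{12}
$$
The symmetric body $\mathcal L=(\mathcal W-x)\cap(x-\mathcal W)$ contains $\mathcal E(0,D)$. The uniform distribution on $x+\mathcal L$ has mean $x$, so
$$
e^{H(x)}\ge\operatorname{vol}\mathcal L.\tag{13}
$$

*Part (a).* Here $\mathcal L$ is a product of bodies $\mathcal L_j$ of dimension $d_j\le\ell$. Each $\mathcal L_j$ contains the projection $\mathcal E(0,D_{jj})$ of $\mathcal E(0,D)$, where $D_{jj}$ is the corresponding diagonal block. The unit ball in dimension $d_j$ contains a cube with side $2/\sqrt\ell$. Together with Fischer's inequality $\prod_j\det D_{jj}\ge\det D$, this gives
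$$
\operatorname{vol}\mathcal L\ge\prod_j(2/\sqrt\ell)^{d_j}\det(D_{jj})^{1/2}\ge(2/\sqrt\ell)^d\det(D)^{1/2}.
$$
By (12) and (13), $\operatorname{spr}(P)\le\sqrt{\ell/d}$. The case $\ell=d$ shows that $\operatorname{spr}(P)\le1$ on every convex body.

*Part (b).* Here $D^{-1/2}\mathcal L$ is an intersection of $N$ symmetric slabs, each containing the unit ball. Consider the Gaussian $\mathcal N(0,\sigma^2I)$ with $1/(2\sigma^2)=\ln(1+N/d)$. It gives each slab probability at least $1-e^{-1/(2\sigma^2)}=N/(N+d)$. For a centered Gaussian, the probability of an intersection of symmetric slabs is at least the product of their probabilities (Šidák, 1967). The intersection thus has probability at least $(1+d/N)^{-N}\ge e^{-d}$. The Gaussian density is at most $(2\pi\sigma^2)^{-d/2}$, so
$$
(\operatorname{vol}\mathcal L)^{1/d}\ge\frac1e\sqrt{\frac\pi{\ln(1+N/d)}}\,\det(D)^{1/(2d)}.
$$
By (12), (13) and part (a), $\operatorname{spr}(P)\le\min\{1,\,4\sqrt{\ln(1+N/d)/d}\}$.

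In both parts the bound $\lambda$ on the spread lies in $[d^{-1/2},1]$, so $\lambda^{-d/(d-1)}\ge1/\lambda$. Lemma 1 with $\kappa=\max\{64,d,1/r\}$ completes the proof. ∎

## Appendix C. Proof of Theorem 4

The simplex is in standard position with radius $r=1/(2d)$, and its slack is $s=1-b_1=\sum_{i\ne1}b_i$. We start with a moment bound.

**Lemma 7** *Let $0<\alpha\le1$, and let $P\in\mathcal D_\alpha$ have mean $x$ with $s(x)\le\alpha^2/4$. Write $\bar b_i=\mathbb E_P[b_i]$. Then, for every $i\ne1$,*
$$
\mathbb E_P[b_i^2]\le C\,\bar b_i^2/\alpha\qquad\text{and}\qquad\mathbb E_P[b_i^3]\le C\,\bar b_i^3/\alpha^3.
$$

**Proof** Let $U=b_1+b_i$, $Y=b_i/U$ and $\vartheta=\theta_i-\theta_1$. Given $U$, the variable $Y$ has density proportional to $v^{\alpha-1}(1-v)^{\alpha-1}e^{-\vartheta Uv}$ on $(0,1)$. If $\vartheta\le0$, then $\mathbb E[Y\mid U]\ge\frac12$ and so $\bar b_i\ge\bar b_1$, which contradicts $s(x)\le\frac14$. Hence $\vartheta>0$.

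For $y\ge0$ and $j\in\{0,1,2,3\}$, let $J_j(y)=\int_0^1v^{\alpha+j-1}(1-v)^{\alpha-1}e^{-yv}\,\mathrm dv$. Then
$$
\frac{(1+y)^{-\alpha-j}}{e(\alpha+j)}\le J_j(y)\le4\Gamma(\alpha+j)(1+y)^{-\alpha-j}+\frac2\alpha e^{-y/2}.
$$
The lower bound comes from restricting to $v\le1/(1+y)$. For the upper bound we use $(1-v)^{\alpha-1}e^{-yv}\le4e^{-(1+y)v}$ on $(0,\frac12]$, and $v^{\alpha+j-1}e^{-yv}\le2e^{-y/2}$ on $[\frac12,1)$. Since $\Gamma(\alpha)\le1/\alpha$ and $e^{-y/2}\le C(1+y)^{-4}$, it follows that
$$
\frac{J_1(y)}{J_0(y)}\ge\frac{c\,\alpha}{1+y},\qquad\frac{J_j(y)}{J_0(y)}\le\frac{C\alpha}{(1+y)^j}+\frac C{(1+y)^3}\quad\text{for }j=2,3.
$$

Now set $y=\vartheta U$, so that $\mathbb E[b_i^j\mid U]=U^jJ_j(y)/J_0(y)$, and let $q=1/(1+\vartheta)$. Because $0<U\le1$, we have
$$
Uq\le\frac U{1+y}\le q,\qquad\frac1{1+y}\le q+1-U.
$$
Taking expectations and using $\mathbb E[1-U]\le s(x)\le\alpha^2/4$, we find
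$$
\bar b_i\ge c\,\alpha q,\qquad\mathbb E[b_i^2]\le Cq^2(\alpha+q+\alpha^2),\qquad\mathbb E[b_i^3]\le Cq^3.
$$
The first inequality gives $q\le C\bar b_i/\alpha$, and hence also $q\le C\alpha$, because $\bar b_i\le\alpha^2/4$. Substituting in the other two proves the lemma. ∎

**Proof of Theorem 4** Let $P$ be as in Lemma 7. Minkowski's inequality gives $(\mathbb E_P[s^3])^{1/3}\le Cs(x)/\alpha$, so $P(s(w)>\frac12)\le C\alpha^{-3}s(x)^3$.

To bound the spread, we use the affine coordinates $(b_i)_{i\ne1}$. The box $\prod_{i\ne1}[0,2\bar b_i]$ is centered at $x$, and it lies in the simplex because $2s(x)\le1$. Thus $e^{H(x)}\ge\prod_{i\ne1}2\bar b_i$. Any $A$ that fits at $x$ has $A_{ii}\le\bar b_i^2$, and Lemma 7 gives $\Sigma_{ii}\le C\bar b_i^2/\alpha$. By Hadamard's inequality, $\operatorname{spr}(P)\le C/\sqrt\alpha$.

For $\alpha\ge1/d$, all members of $\mathcal D_\alpha$ are therefore $(\lambda,\kappa)$-narrow, with $\lambda=C/\sqrt\alpha$ and $\kappa$ a sufficiently large constant times $d^3$. Since $\lambda^{1/(d-1)}\le(C\sqrt d)^{1/(d-1)}$ is bounded by a universal constant, Lemma 1 gives the lower bound.

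For the upper bound it suffices to take $u$ to be a vertex, say the one with $b_i=1$, because the expected regret is affine in $u$. Under the prior, $1-b_i$ has a beta distribution with parameters $(d\alpha,\alpha)$. Bounding the factor $(1-v)^{\alpha-1}$ in its density from below by $1$ gives
$$
P_1\Big(b_i\ge1-\frac1T\Big)\ge\frac{T^{-d\alpha}}{d+1}\cdot\frac{\Gamma(1+d\alpha+\alpha)}{\Gamma(1+d\alpha)\Gamma(1+\alpha)}\ge\frac{T^{-d\alpha}}{d+1},
$$
where the last step holds because $a\mapsto\ln\Gamma(1+a)$ is convex and vanishes at $0$. Let $Q$ be the prior conditioned on this event. Then
$$
\mathrm{KL}(Q\|P_1)\le d\alpha\ln T+\ln(d+1)\le2d\alpha\ln T,
$$
and the cumulative losses of $u$ and of the mean of $Q$ differ by at most $2$. Inequality (1) with the stated $\eta$ now gives the claimed bound. Condition (2) holds because $\gamma_t\le\eta d\le T^{-1/4}$ for $T\ge d^C$. ∎
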